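\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{An Information-Computation Gap for Gibbs States of\\ Random Sparse Hamiltonians via Low-Noise LPN}
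\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of polynomially many random $n$-qubit Pauli strings is one of the simplest non-local Hamiltonians. Its terms can be learned efficiently from its time evolution. Chen, Gong, Haferkamp and Quek gave evidence that its Gibbs state is far less revealing, in the form of a low-degree lower bound against non-adaptive single-copy measurements. We replace this evidence with a reduction that covers all efficient quantum algorithms, and we identify the measurements for which there is an information-computation gap.
\begin{itemize}[leftmargin=*]
\item Assume that for some $\delta>0$, Learning Parity with Noise (LPN) in dimension $k$ at noise rate $k^{-\delta}$ is hard for polynomial-size quantum circuits. Then at every constant temperature, no such circuit distinguishes polynomially many copies of the Gibbs state from the maximally mixed state, even with collective measurements. This holds for any polynomial number of terms and any normalized coefficients. For at least $n$ equally weighted terms, it holds up to inverse temperature $\alpha\log n$, and up to $n^{\alpha}$ if the state is depolarized at rate $n^{-\alpha}$. Here $\alpha>0$ depends only on $\delta$.
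\item At constant temperature, and with no assumption, single-copy measurements need $\Omega(2^n)$ copies, while two-copy measurements need only polynomially many. So the single-copy model has no gap, and under the assumption above a gap opens at two copies.
\item Some hardness of LPN is necessary. At constant temperature with $J$ terms, indistinguishability implies that LPN is hard at noise rate $1/2-\Theta(1/J)$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

How much can an efficient observer learn about a Hamiltonian from copies of its Gibbs state? For local interactions on a lattice, all coefficients can be recovered in polynomial time at any constant temperature~\cite{HKT,BLMT,CAN}. The natural next case is that of \emph{sparse} Hamiltonians, which have polynomially many Pauli terms of arbitrary weight. These can be learned efficiently from their time evolution~\cite{Zhao,Hu}. The standard random model is
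\begin{equation}\label{eq:H}
H=\sum_{a=1}^J c_aP_a,\qquad P_1,\dots,P_J\ \text{independent and uniform in}\ \pm\{I,X,Y,Z\}^{\otimes n},
\end{equation}
where $J\le\poly(n)$ and $c$ is a unit vector, usually with $c_a=J^{-1/2}$. Chen, Dalzell, Berta, Brand\~ao and Tropp~\cite{CDBBT} showed that for a large enough polynomial $J$ the spectrum is close to a semicircle, and low-energy states can be prepared efficiently.

\paragraph{Low-degree evidence.} Chen, Gong, Haferkamp and Quek~\cite{CGHQ} studied the task of telling the Gibbs state $e^{-\beta H}/\tr e^{-\beta H}$ of an unknown $H$ from the maximally mixed state. Their Corollary~1.4 treats $\beta=1$ and $J=O(n^3)$. It says that polynomials of degree up to $\Omega(n)$ in the outcomes of non-adaptive single-copy measurements fail at this task. They present it as the first information-computation gap for these states.

This leaves two issues. First, both the measurements and the post-processing are restricted, and low-degree predictions can be wrong~\cite{BHJK,Mao}. Second, a gap requires that the task be solvable in the same model with unlimited computation, and we will see that with single-copy measurements it is not. This leads to the question:
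\begin{center}
\emph{Under a standard assumption, are these Gibbs states hard to detect for every efficient\\ quantum algorithm, including those whose measurements do collect enough information?}
\end{center}

\subsection{Our contributions}

\paragraph{Hardness against all efficient algorithms.} Call an ensemble of states \emph{pseudorandom} if no polynomial-size quantum circuit distinguishes polynomially many copies of a sample from copies of the maximally mixed state. Our assumption is that LPN in dimension $k$ is quantumly hard at noise rate $k^{-\delta}$, for \emph{some} constant $\delta>0$ (Assumption~\ref{ass:lpn}).

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro}
Under this assumption, the Gibbs states of~\eqref{eq:H} are pseudorandom for every polynomial $J$, every unit vector $c$, and every $\beta=o(\sqrt{\log n})$. If all $|c_a|\le n^{-1/2}$, they are pseudorandom for $\beta\le\alpha\log n$, and also for $\beta\le n^\alpha$ after global depolarizing noise of rate $n^{-\alpha}$. The constant $\alpha>0$ depends only on $\delta$.
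\end{theorem}

This includes the parameters of~\cite{CGHQ}. The distribution of $H$ is exactly~\eqref{eq:H}, with no cryptographic function built into it. Under the same hypotheses, and for $\beta\ge1/\poly(n)$, no efficient algorithm can output even a polynomially long list that contains the terms of $H$ (Corollary~\ref{cor:learn}). So sparse Hamiltonians are easy to learn from dynamics, but hard on average to learn from equilibrium.

\paragraph{Where the gap is.} The next result needs no assumption.

\begin{theorem}[Informal, see Theorems~\ref{thm:single} and~\ref{thm:bell}]
Let $\beta>0$ be constant. Distinguishing the Gibbs state from the maximally mixed state takes $\Omega(2^n)$ copies with single-copy measurements, even adaptive ones. With Bell measurements on pairs of copies and unlimited post-processing, $O(nJ^2)$ copies suffice.
\end{theorem}

Thus the obstacle in the model of~\cite{CGHQ} is statistical. With two copies at a time the information is present, and Theorem~\ref{thm:intro} shows that it cannot be extracted efficiently.

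\paragraph{A converse.} Theorem~\ref{thm:intro} cannot be made unconditional without proving a lower bound for LPN.

\begin{theorem}[Informal, see Theorem~\ref{thm:converse}]
Let $\beta>0$ be constant. If the Gibbs states of~\eqref{eq:H} are pseudorandom, then LPN in dimension $2n-1$ is quantumly hard at a noise rate $1/2-\Theta(1/J)$.
\end{theorem}

The noise rates in the two directions differ, so we do not obtain an equivalence.

\subsection*{Roadmap}
Sections~\ref{sec:prelim}--\ref{sec:outlook} contain preliminaries, related work, an overview and open questions. Section~\ref{sec:general} proves a general criterion for the Clifford orbit of a state to be pseudorandom. Section~\ref{sec:gibbs} applies it to Gibbs states. Section~\ref{sec:stat} proves the statistical bounds and the converse. Two spectral estimates are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $N=2^n$ and $\ntr=\tr/N$. We write $\|A\|$ for the operator norm and $\|A\|_q=(\ntr|A|^q)^{1/q}$ for the \emph{normalized} Schatten norms. For nonzero $A\succeq0$, let $[A]=A/\tr A$. We use the standard bounds
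\begin{equation}\label{eq:norms}
d_{\tr}([A],[B])\le\frac{\|A-B\|_1}{\ntr A}\le\frac{\|A-B\|_2}{\ntr A},\qquad
\|f(G)-f(G')\|_2\le \mathrm{Lip}(f)\,\|G-G'\|_2,
\end{equation}
where $d_{\tr}$ is trace distance and $G,G'$ are Hermitian. For $x,z\in\F_2^n$, let $W_{x,z}$ be the Pauli string proportional to $X^xZ^z$. Logarithms are natural and $n$ is sufficiently large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$, and $a\approx b$ means that $a-b$ is negligible.

\subsection{The ensemble and the assumption}

Let $\cH(c)$ be the distribution~\eqref{eq:H}. It is invariant under conjugation by Clifford unitaries. Call $c$ \emph{flat} if $\|c\|_\infty\le n^{-1/2}$. For $\beta>0$ and a depolarizing rate $\gamma\in[0,1/2]$, put
\[
\rho_H=(1-\gamma)\,[e^{-\beta H}]+\gamma\, I/N,\qquad \cZ_H=\ntr e^{-\beta H}.
\]
Circuits are quantum and non-uniform, with arbitrary two-qubit gates.

\begin{definition}
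A random $n$-qubit state $\rho$ is \emph{pseudorandom} if, for every $m\le\poly(n)$, every polynomial-size circuit has negligible advantage in distinguishing $\E[\rho^{\otimes m}]$ from $(I/N)^{\otimes m}$.
\end{definition}

An LPN sample in dimension $k$ with secret $s\in\F_2^k$ and noise rate $\theta$ is a classical pair $(x,\,s\cdot x+e)$. Here $x\in\F_2^k$ is uniform and $e\sim\mathrm{Ber}(\theta)$.

\begin{assumption}[$\LPN(\delta)$]\label{ass:lpn}
Circuits of size $\poly(k)$ have negligible advantage in distinguishing $\poly(k)$ LPN samples, with a common uniform secret and noise rate $k^{-\delta}$, from uniformly random pairs.
\end{assumption}

Adding noise to the labels shows that all larger noise rates are then hard too. We therefore take $0<\delta\le1/4$ without loss of generality. A hybrid argument extends the assumption to polynomially many independent secrets that share the same vectors $x$. By non-uniformity, one negligible function bounds the advantage of all circuits of a given polynomial size.

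\subsection{Block-encodings}

A family of Hermitian operators is \emph{explicit} if there is a polynomial $T$ with the following property. For every $n$-qubit member $A$ and every $\varepsilon\in(0,1)$, some unitary circuit $U$ of size $T(n/\varepsilon)$ satisfies $\|A-T(n)(\langle0|\otimes I)U(|0\rangle\otimes I)\|\le\varepsilon$. Pauli strings are explicit.

\begin{fact}[\cite{GSLW}]\label{fact:block}
Explicitness is preserved by the following operations.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Real linear combinations with polynomially many, polynomially bounded coefficients.
\item $A\mapsto\E_{t\in\F_2^j}(-1)^{t\cdot u}\,Q^tA(Q^t)^\dagger$, where $Q^t=Q_1^{t_1}\cdots Q_j^{t_j}$ for Pauli strings $Q_i$, and $j\le2n$.
\item $A\mapsto f(A)$, where $f$ is real and both $|f(0)|$ and $\mathrm{Lip}(f)$ are polynomially bounded.
\end{enumerate}
If $B\succeq0$ is explicit, then for every large enough polynomial $T'$ there is an operation with a success flag that acts on success as $\xi\mapsto B^{1/2}\xi B^{1/2}/T'(n)$. It can be implemented to error $\varepsilon$ in size $\poly(n/\varepsilon)$.
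\end{fact}

Items (i) and (ii) are linear combinations of unitaries. The rest is the polynomial eigenvalue transformation of~\cite{GSLW}, applied to Jackson approximations of $f$ and of the square root. We call the last operation \emph{filtering by $B$}. Filtering $I/N$ until success prepares $[B]$ efficiently when $\ntr B\ge1/\poly(n)$. If $B=f(H)$ for a fixed $f$, the circuit can take the strings of $H$ as classical input.

To show that a quantity is negligible, it suffices to bound it by $n^{-C}$ plus a negligible term for each constant $C$. Implementation errors can be made any inverse polynomial, so we will not track them.

\subsection{A concentration inequality}

\begin{lemma}[Bernstein's inequality for the Doob martingale]\label{lem:conc}
Let $F$ be a function of independent variables $\xi_1,\dots,\xi_J$. Suppose that for each $a$ there is a function $F_a$ not depending on $\xi_a$ such that, pointwise, $|F-F_a|\le L$ and $\E_{\xi_a}(F-F_a)^2\le v_a$. Then $\E e^{t(F-\E F)}\le e^{t^2\sum_av_a}$ for $|t|\le1/(2L)$.
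\end{lemma}
\begin{proof}
The $a$-th martingale increment equals $\E[F-F_a\mid\xi_{\le a}]-\E[F-F_a\mid\xi_{<a}]$. It has magnitude at most $2L$ and conditional variance at most $v_a$. Now use $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\section{Discussion and related work}

\paragraph{Learning from Gibbs states.} The efficient algorithms of~\cite{HKT,BLMT,CAN}, and the recent structure-learning algorithm of~\cite{Ber}, rely on locality. On the negative side, it is well known that a noisy parity is a classical Gibbs distribution with one high-order term~\cite{BGS,KM}. Conjugating by a random Clifford gives LPN-hardness of~\eqref{eq:H} for $J=1$, and we regard that case as folklore. The difficulty lies in $J\gg n$, the regime of~\cite{CDBBT,CGHQ}. There the terms have no common Pauli symmetry and their commutation relations are highly dependent. The only earlier hardness result we know in this regime is that of~\cite{CGHQ}.

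\paragraph{Quantum pseudorandomness.} Mixed states that look maximally mixed were studied as pseudorandom density matrices in~\cite{PRDM}, and were built there from pseudorandom states. Gu et al.~\cite{GQYEL} use pseudorandom unitaries to construct Hamiltonians that mimic chaotic ones. For ensembles not designed around a cryptographic primitive, such as random circuits~\cite{FGSY} and Hamiltonian phase states~\cite{BHHP}, hardness has been proposed as a new assumption. Here we derive it from an existing one. LPN is also related to decoding a random stabilizer code~\cite{PQS}, where, unlike here, the Pauli strings are public.

\paragraph{Borrowed ideas.} Low-noise LPN, and its use to plant a hidden approximate linear relation, are due to Alekhnovich~\cite{Ale}. Switching to such a structured instance inside a proof resembles the lossy-mode arguments of~\cite{GKPV}. Undoing label noise by a signed combination is standard in noise-tolerant learning~\cite{Kearns}. The quadratic map in Lemma~\ref{lem:dephase} is a perfect nonlinear function in the sense of~\cite{Nyberg}. Section~\ref{sec:stat} adapts known methods: learning-tree lower bounds~\cite{CCHL}, Bell sampling of Pauli expectations~\cite{HKP}, and the random projection of~\cite{FGKP}.

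\section{Overview of techniques}

\paragraph{Why not remove one term at a time?} For commuting terms the Gibbs state is a product of factors $I-\tanh(\beta c_a)P_a$, and LPN removes them one by one. For noncommuting terms, the expansion of $e^{-\beta H}$ contains words like $P_1P_aP_1=\pm P_a$. The sign is a linear function of $P_1$, and it shifts the expectation of $P_a$. So a reduction that knows the other terms would need to know many parities of $P_1$. We avoid this by always keeping the whole Hamiltonian known and hiding only a Clifford change of basis. The proof has three steps, each using LPN in a different way.

\paragraph{Planting an approximate symmetry.} Let $u_a\in\F_2^\ell$ record which of $Z_1,\dots,Z_\ell$ anticommute with $P_a$, where $\ell$ is a small power of $n$. In the true ensemble $u_a$ is uniform. We replace it by a vector of LPN labels, evaluated at other bits of $P_a$. No efficient test notices, because the Gibbs state can be prepared efficiently from $H$. A CNOT circuit then strips off the parities and leaves only the sparse noise. Now almost all terms commute with $Z_1,\dots,Z_\ell$, and the state is nearly block diagonal on those qubits.

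\paragraph{Removing the remaining coherence.} The off-diagonal part is still inverse-polynomially large, so it cannot be discarded. But it is small enough that the state is a mixture of pieces, each supported on two basis states $|x\rangle$ and $|x+u\rangle$. A hidden CZ circuit acts on such a piece through a single sign. We choose the circuit so that this sign is a uniformly random parity of its secret. One LPN sample then simulates one copy, and replacing the labels by random bits erases the coherence.

\paragraph{Twirling the rest.} The first $\ell$ qubits now hold a classical string $x$. Applying a Pauli $Q$ to the other qubits when $s\cdot x=1$ is again a Clifford. It can be simulated from a noisy value of $s\cdot x$, provided the state is well conditioned. Random labels then average over $Q$, and $O(n)$ repetitions reach the maximally mixed state. The conditioning requirement is what limits the temperature.

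\section{Outlook}\label{sec:outlook}

\paragraph{The noise rate.} Does Theorem~\ref{thm:intro} follow from LPN at constant noise, or at noise $1/2-1/\poly(k)$? Our first step needs low noise when $J\gg n$.

\paragraph{Low temperature without noise.} For $\gamma=0$ we prove nothing beyond $\beta=\alpha\log n$. For $J=1$, pseudorandomness fails at $\beta=\log n$ (Remark~\ref{rem:cold}). We do not know whether it fails at any polynomial $\beta$ when $J$ is a large polynomial.

\paragraph{Terms of small weight.} The proof uses Clifford invariance throughout. It does not apply to random terms of weight, say, $\log n$.

\section{A general criterion for pseudorandom Clifford orbits}\label{sec:general}

Fix a polynomial-size circuit $D$ acting on $m$ copies of an $n$-qubit state. For $A\succeq0$, let $\acc(A)$ be the probability that $D$ accepts $(C[A]C^\dagger)^{\otimes m}$, where $C$ is a uniformly random Clifford. Since $C$ can be sampled efficiently~\cite{KS}, this is the acceptance probability of a polynomial-size circuit on $[A]^{\otimes m}$. For every Clifford $C$,
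\begin{equation}\label{eq:acc}
\acc(CAC^\dagger)=\acc(A),\qquad |\acc(A)-\acc(B)|\le m\,d_{\tr}([A],[B]).
\end{equation}

Let $\mathsf X$ be the register of the first $\ell$ qubits. For $u\in\F_2^\ell$ define
\[
A_u=\E_{t\in\F_2^\ell}\,(-1)^{t\cdot u}Z^tAZ^t,\qquad\text{so that}\qquad A=\sum_uA_u .
\]
The operator $A_u$ consists of the blocks $|x+u\rangle\langle x|$ of $A$ on $\mathsf X$. We say that $A$ has \emph{grade} $u$ if $A=A_u$. Grades add under multiplication, and different grades are orthogonal. If $A$ is Hermitian or explicit, so is $A_u$.

\begin{theorem}[Pseudorandom Clifford orbits]\label{thm:orbit}
Assume $\LPN(\delta)$. Let $\ell$ be even, with $n^{\Omega(1)}\le\ell\le n/2$. Let $A$ range over an explicit family with
\[
I\preceq A\preceq(\ell^\delta-1)I\qquad\text{and}\qquad\sum_{u\ne0}\|A_u\|\le\frac14 .
\]
Then $\acc(A)\approx\acc(I)$, uniformly over the family.
\end{theorem}

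The two lemmas below assume these hypotheses, and their conclusions are also uniform. Both use the following template. A procedure takes one LPN sample, succeeds with inverse-polynomial probability, and on success outputs a state. Given the secret $s$, runs on different samples are independent. So polynomially many samples yield $m$ independent copies of the average output, except with negligible probability. Suppose this output is $[C_sAC_s^\dagger]$ for a Clifford $C_s$ on LPN samples, and $[\tilde A]$ on uniform samples. Then~\eqref{eq:acc} and the hardness of LPN give $\acc(A)\approx\acc(\tilde A)$.

\subsection{Removing coherence}

\begin{lemma}\label{lem:dephase}
$\acc(A)\approx\acc(A_0)$.
\end{lemma}
\begin{proof}
Fix any inverse polynomial $\varepsilon$. Put
\[
\lambda_u=\|A_u\|,\qquad U=\{u\ne0:\lambda_u\ge\varepsilon\},\qquad A'=A_0+\sum_{u\in U}A_u .
\]
Then $|U|\le1/\varepsilon$, $A_0\succeq I$ and $A'\succeq\frac34I$. By orthogonality, $\|A-A'\|_2^2\le\sum_{u\notin U\cup\{0\}}\lambda_u^2\le\varepsilon$. So $|\acc(A)-\acc(A')|\le m\sqrt\varepsilon$, and it suffices to prove $\acc(A')\approx\acc(A_0)$. The set $U$ and the numbers $\lambda_u$ are hard-wired into the reduction.

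Identify $\F_2^{\ell/2}$ with the field of $2^{\ell/2}$ elements. For $x=(x_1,x_2)\in\F_2^\ell$, let $q(x)=x_1x_2$. For $u=(u_1,u_2)\ne0$, the map
\[
q_u(x)=q(x+u)+q(x)=u_2x_1+u_1x_2+u_1u_2
\]
is affine and onto. For $s\in\F_2^{\ell/2}$, let $C_s=\sum_x(-1)^{s\cdot q(x)}\proj{x}\otimes I$. The exponent is bilinear in $(x_1,x_2)$, so $C_s$ is a product of CZ gates.

We use LPN in dimension $\ell/2$ at noise rate $1/4$. Given a sample $(z,y)$, pick $u\in U\cup\{0\}$ uniformly and do the following.
\begin{itemize}[itemsep=0pt]
\item If $u=0$, filter $I/N$ by $B_0=A_0-2\sum_{u'\in U}\lambda_{u'}I$.
\item If $u\ne0$, pick $x$ uniformly from $q_u^{-1}(z)$. Let $\Pi=(\proj{x}+\proj{x+u})\otimes I$. Filter the state $[\Pi]=2^{\ell-1}\Pi/N$ by $B_{u,y}=2\lambda_uI+2(-1)^yA_u$.
\end{itemize}
All these filters are positive semidefinite and explicit, and we give them the same normalization $T'$. The projector $\Pi$ commutes with $A_u$. Hence the average unnormalized output on success is
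\begin{equation}\label{eq:out}
\frac1{(|U|+1)T'N}\Big(B_0+\sum_{u\in U}\E\big[2^{\ell-1}\,\Pi B_{u,y}\big]\Big).
\end{equation}
Since $z$ is uniform, so is $x$, and therefore $\E[2^{\ell-1}\Pi]=I$. For an LPN sample, $\E[2(-1)^y\mid x]=(-1)^{s\cdot q_u(x)}$. The matrix $C_sA_uC_s^\dagger$ is obtained by multiplying the block $|x+u\rangle\langle x|$ of $A_u$ by this same sign, which is unchanged under $x\mapsto x+u$. Thus
\[
\E\big[2^{\ell-1}\,\Pi B_{u,y}\big]=2\lambda_uI+C_sA_uC_s^\dagger .
\]
As $C_s$ commutes with $A_0$, the bracket in~\eqref{eq:out} equals $C_sA'C_s^\dagger$. For a uniform label, $\E[(-1)^y\mid x]=0$ and the bracket equals $A_0$. In both cases the success probability is $\ntr A_0/((|U|+1)T')\ge1/\poly(n)$.
\end{proof}

\subsection{Twirling with a classical control}

\begin{lemma}\label{lem:twirl}
If $A$ has grade $0$ and $Q$ is a Pauli string acting outside $\mathsf X$, then $\acc(A)\approx\acc\big(\frac12(A+QAQ)\big)$.
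\end{lemma}
\begin{proof}
We use LPN in dimension $\ell$ at noise rate $\theta=\ell^{-\delta}$. Let
\[
B=\frac{(1-\theta)A-\theta\,QAQ}{1-2\theta}.
\]
This operator is explicit and has grade $0$. It is positive semidefinite because $(1-\theta)-\theta(\ell^\delta-1)=0$. Direct calculation gives
\begin{equation}\label{eq:invert}
(1-\theta)B+\theta\,QBQ=A,\qquad B+QBQ=A+QAQ .
\end{equation}
Given a sample $(x,y)$, filter the state $[\proj{x}\otimes I]$ by $B$, and on success apply $Q^y$. The success probability is $\ntr B/T'=\ntr A/T'$.

Let $C_s=\sum_x\proj{x}\otimes Q^{s\cdot x}$. This is a product of controlled-$Q$ gates, hence a Clifford. If $y=s\cdot x+e$, the first identity in~\eqref{eq:invert} shows that the average output is $[C_sAC_s^\dagger]$. If $y$ is uniform, the second shows that it is $[A+QAQ]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
By Lemma~\ref{lem:dephase} we may replace $A$ by $A_0$. Apply Lemma~\ref{lem:twirl} successively with $Q=X_j$ and $Q=Z_j$, for $j=\ell+1,\dots,n$. Each intermediate operator is an average of Pauli conjugates of $A_0$. So it has grade $0$, obeys the same spectral bounds, and is explicit by a single use of Fact~\ref{fact:block}(ii).

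The result is a diagonal operator on $\mathsf X$ tensored with the identity. It therefore has grade $0$ with respect to the \emph{last} $\ell$ qubits, which are disjoint from $\mathsf X$. Use these as the control register, and apply Lemma~\ref{lem:twirl} with $X_j$ and $Z_j$ for $j\le\ell$. This leaves a multiple of $I$, after $2n$ applications in total.
\end{proof}

\section{Application to Gibbs states of sparse Hamiltonians}\label{sec:gibbs}

\begin{theorem}[Pseudorandom Gibbs states]\label{thm:main}
Assume $\LPN(\delta)$ with $0<\delta\le1/4$, and let $\alpha=\delta^2/25$. Let $J\le\poly(n)$, let $c\in\mathbb R^J$ be a unit vector, and let $H\sim\cH(c)$. Then $\rho_H$ is pseudorandom in each of the following cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $c$ is arbitrary, $\gamma=0$ and $\beta=o(\sqrt{\log n})$;
\item $c$ is flat, $\gamma=0$ and $\beta\le\alpha\log n$;
\item $c$ is flat, $n^{-\alpha}\le\gamma\le1/2$ and $\beta\le n^\alpha$.
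\end{enumerate}
\end{theorem}

Throughout this section we fix
\[
k=\lfloor n/8\rfloor,\qquad\eta=k^{-\delta},\qquad\ell=2\lceil n^{\delta/4}\rceil,\qquad\nu=n^{-\delta/5},\qquad K=n^{5\alpha}.
\]
For large $n$ and $\beta\le n^\alpha$, these satisfy
\begin{equation}\label{eq:params}
3\ell\sqrt\eta\,\log n\le\nu,\qquad K\le\ell^\delta-1,\qquad K(e^{\beta\nu}-1)\le1/4 .
\end{equation}

\subsection{Spectral estimates}

A \emph{half-random sum} is an operator $G=\sum_{a\in S}c_a\,r_a\,P_a'\otimes P_a''$ with $S\subseteq[J]$. Here the $P'_a$ are fixed Pauli strings on the first $\lfloor n/2\rfloor$ qubits. The signs $r_a$, and the strings $P''_a$ on the other qubits, are independent and uniform. Let $\sigma^2=\sum_{a\in S}c_a^2$. Note that $\cH(c)$ is a mixture of half-random sums. The next two lemmas are proved in Appendix~\ref{app}. The first is in the spirit of the moment bounds of~\cite{CDBBT}.

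\begin{lemma}\label{lem:moments}
Let $G$ be a half-random sum.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Over the signs alone, $\E\,\ntr G^{2p}\le(2p-1)!!\,\sigma^{2p}$ for all $p\ge1$. Hence $\E\,\ntr e^{tG}\le e^{t^2\sigma^2/2}$, and $\E\,\ntr\one\{|G|>r\sigma\}\le2e^{-r^2/2}$ for $r>0$.
\item If $c$ is flat and $1\le p\le n^{1/9}$, then $\E\,\ntr G^{2p}\le3\cdot4^p$. If also $S=[J]$, then $\E\,\ntr G^{2p}\ge\frac{(2p)!}{2\,p!\,(p+1)!}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Z}
If $c$ is flat and $\beta\le n^\alpha$, then $\cZ_H=\Omega\big(e^{2\beta}/(1+\beta)^2\big)$ except with negligible probability.
\end{lemma}

\subsection{Planting an approximate symmetry}

Order the terms so that $|c_1|\ge|c_2|\ge\cdots$. Then $c_a^2\le8/n$ for $a>k$. Write $P_a=r_aW_{x_a,z_a}$ and split
\[
x_a=(u_a,h_a,h_a')\in\F_2^\ell\times\F_2^k\times\F_2^{n-\ell-k}.
\]
Then $P_a$ has grade $u_a$. We define three variants of $\cH(c)$. In all of them $(u_a,h_a)=0$ for $a\le k$, and all variables not mentioned are independent and uniform. For $a>k$:
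\begin{itemize}[itemsep=0pt]
\item in $\cH_1$, the vector $u_a$ is uniform;
\item in $\cH_2$, we set $u_a=Mh_a+e_a$, with one uniform $M\in\F_2^{\ell\times k}$ and independent $e_a\sim\mathrm{Ber}(\eta)^{\ell}$;
\item in $\cH_3$, we set $u_a=e_a$.
\end{itemize}

\begin{lemma}\label{lem:plant}
Assume $\LPN(\delta)$. If $f:\mathbb R\to[1,K]$ has polynomial Lipschitz constant, then
\[
\E_{H\sim\cH(c)}\acc(f(H))\approx\E_{H\sim\cH_3}\acc(f(H)).
\]
\end{lemma}
\begin{proof}
For $\Lambda\in\mathrm{GL}_n(\F_2)$, the Clifford $|x\rangle\mapsto|\Lambda x\rangle$ sends $W_{x,z}$ to $\pm W_{\Lambda x,\Lambda^{-\top}z}$. Applied to all terms, it replaces each $x_a$ by $\Lambda x_a$ and keeps the pairs $(r_a,z_a)$ uniform and independent of everything else. By~\eqref{eq:acc}, it does not change $\acc(f(H))$.

\emph{From $\cH(c)$ to $\cH_1$.} In both ensembles the vectors $x_a$ with $a\le k$ are linearly independent, except with probability $2^{k-n/2}$. Conditioned on this event, a uniformly random $\Lambda$ maps $\cH_1$ to $\cH(c)$.

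\emph{From $\cH_1$ to $\cH_2$.} The pairs $(h_a,u_a)$ with $a>k$ are either uniform or LPN samples with $\ell$ independent secrets, in dimension $k$ at noise rate $k^{-\delta}$. Given these pairs, a circuit can sample the rest of $H$ and prepare $m$ copies of $[f(H)]$ by Fact~\ref{fact:block}. So the two expectations differ negligibly.

\emph{From $\cH_2$ to $\cH_3$.} Apply $\Lambda(u,h,h')=(u+Mh,h,h')$.
\end{proof}

For $H\sim\cH_3$ we have $H_u=\sum_{a:u_a=u}c_aP_a$. Put $\sigma_u^2=\sum_{a:u_a=u}c_a^2$.

\begin{lemma}\label{lem:V}
For $H\sim\cH_3$, we have $\sum_{u\ne0}\sigma_u\le3\ell\sqrt\eta$ except with probability $e^{-\ell/4}$.
\end{lemma}
\begin{proof}
Let $F=\sum_{u\ne0}\sigma_u$, a function of the independent vectors $u_a$ with $a>k$. For $u\ne0$ of Hamming weight $|u|$ we have $\E\sigma_u^2\le\eta^{|u|}$. Therefore
\[
\E F\le\sum_{u\ne0}\eta^{|u|/2}=(1+\sqrt\eta)^\ell-1\le2\ell\sqrt\eta .
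\]
Let $F_a$ be the value of $F$ when $u_a$ is reset to $0$. Then $0\le F-F_a\le|c_a|\,\one\{u_a\ne0\}$. So Lemma~\ref{lem:conc} applies with $L=\sqrt{8/n}\le\sqrt\eta$ and $v_a=\ell\eta c_a^2$. Taking $t=1/(2\sqrt\eta)$ gives $\Pr[F-\E F\ge\ell\sqrt\eta]\le e^{\ell/4-\ell/2}$.
\end{proof}

\subsection{The reduction}

\begin{proposition}\label{prop:master}
Assume $\LPN(\delta)$. Let $\beta\le n^\alpha$, $w\ge0$, $1\le R\le n$, and $g(x)=e^{-\beta x}+w$. Let $\tau$ be the maximum of $\E\,\ntr\one\{|G|>R-\nu\}$ over half-random sums $G$. Suppose that
\[
g(-R)\le K\,g(R)\qquad\text{and}\qquad e^{2\beta^2+2\beta R}\,\tau\ \text{ is negligible}.
\]
Then $[g(H)]$ with $H\sim\cH(c)$ is pseudorandom.
\end{proposition}
\begin{proof}
By Clifford invariance of $\cH(c)$, it suffices to show $\E\,\acc(g(H))\approx\acc(I)$ for every circuit $D$. Let $\phi_r(x)=\max\{-r,\min\{x,r\}\}$, and let $f(x)=g(\phi_R(x))/g(R)$. The function $f$ takes values in $[1,K]$ and is $\beta K$-Lipschitz.

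\emph{Step 1: clipping the spectrum.} We have $|g(x)/g(R)-f(x)|\le e^{\beta R}e^{\beta|x|}\,\one\{|x|>R\}$. By~\eqref{eq:norms}, Cauchy--Schwarz and Lemma~\ref{lem:moments}(i),
\[
\E\,d_{\tr}\big([f(H)],[g(H)]\big)\le e^{\beta R}\big(2e^{2\beta^2}\tau\big)^{1/2},
\]
which is negligible. By Lemma~\ref{lem:plant}, it remains to show $\E_{H\sim\cH_3}\acc(f(H))\approx\acc(I)$.

\emph{Step 2: clipping each grade.} For $H\sim\cH_3$ define
\[
\tilde H_0=\phi_{R-\nu}(H_0),\qquad\tilde H_u=\phi_{\sigma_u\log n}(H_u)\ \ (u\ne0),\qquad\tilde H=\sum_u\tilde H_u .
\]
Since $\phi_r$ is odd, $\tilde H_u$ has grade $u$. At most $J$ of the $H_u$ are nonzero, so $\tilde H$ and $f(\tilde H)$ are explicit.

Condition on the restrictions of all strings to the first $\lfloor n/2\rfloor$ qubits. This fixes the $u_a$ and makes each $H_u$ a half-random sum. By Cauchy--Schwarz and Lemma~\ref{lem:moments}(i),
\[
\E\|H_0-\tilde H_0\|_2^2\le(3\tau)^{1/2},\qquad\E\|H_u-\tilde H_u\|_2^2\le\big(6e^{-(\log n)^2/2}\big)^{1/2}\quad(u\ne0).
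\]
So $\E\|H-\tilde H\|_2$ is negligible. By~\eqref{eq:norms} and~\eqref{eq:acc}, $\E\,\acc(f(H))\approx\E\,\acc(f(\tilde H))$.

\emph{Step 3: checking the criterion.} By Lemma~\ref{lem:V} and~\eqref{eq:params}, except with negligible probability,
\[
\sum_{u\ne0}\|\tilde H_u\|\le\nu .
\]
Fix such an $H$. Then $\|\tilde H\|\le R$, so $A:=f(\tilde H)$ equals $(e^{-\beta\tilde H}+wI)/g(R)$, and $I\preceq A\preceq KI$. Expand around $\tilde H_0$ in a Dyson series:
\[
e^{-\beta\tilde H}=\sum_{j\ge0}(-1)^j\sum_{u^{1},\dots,u^{j}\ne0}\ \int_{\substack{t_0+\dots+t_j=\beta\\ t_i\ge0}}e^{-t_0\tilde H_0}\tilde H_{u^1}e^{-t_1\tilde H_0}\cdots\tilde H_{u^j}e^{-t_j\tilde H_0}\,dt_1\cdots dt_j .
\]
Each summand has the single grade $u^1+\dots+u^j$. Its norm is at most $e^{\beta R}\frac{\beta^j}{j!}\prod_i\|\tilde H_{u^i}\|$. The summand with $j=0$ has grade $0$, as does $wI$. Therefore
\[
\sum_{u\ne0}\|A_u\|\le\frac{e^{\beta R}}{g(R)}\,(e^{\beta\nu}-1)\le K(e^{\beta\nu}-1)\le\frac14 .
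\]
Theorem~\ref{thm:orbit} gives $\acc(A)\approx\acc(I)$, uniformly over these $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $w=0$ and $R=\min\{\log n,\ 2\alpha(\log n)/\beta\}$. Then $g(-R)/g(R)=e^{2\beta R}\le K$. Also $R/\sqrt{\log n}\to\infty$, so $\tau$ is negligible by Lemma~\ref{lem:moments}(i). Since $e^{2\beta^2+2\beta R}$ is polynomially bounded, Proposition~\ref{prop:master} applies.

For (b) and (c), take $R=2+2\nu$ and $p=\lfloor n^{1/9}\rfloor$. Lemma~\ref{lem:moments}(ii) and Markov's inequality give
\[
\tau\le3(1+\nu/2)^{-2p}\le\exp(-n^{1/20}),
\]
because $1/9-\delta/5>1/20$. As $\beta\le n^{1/400}$, the second hypothesis of Proposition~\ref{prop:master} holds.

(b) Take $w=0$. Then $e^{2\beta R}\le n^{5\alpha}=K$, so the first hypothesis holds too.

(c) Take $w=2e^{\beta R}/K$, so that $g(-R)/g(R)\le K/2+1\le K$. Then $\xi_H=[e^{-\beta H}+wI]$ is pseudorandom. The state we want is $\rho_H=[e^{-\beta H}+w_HI]$ with $w_H=\gamma\cZ_H/(1-\gamma)$. By Lemma~\ref{lem:Z}, except with negligible probability, $w_H=\Omega(e^{2\beta}n^{-3\alpha})$, whereas $w=O(e^{2\beta}n^{-5\alpha})$. In that case $w_H\ge w$, and so $\rho_H=(1-t)\xi_H+tI/N$ for some $t\in[0,1]$ depending on $H$.

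To handle this dependence, let $\pi_t(H)=\acc((1-t)\xi_H+tI/N)$ and $\pi=\acc(I)$. For fixed $t$, both $\pi_t(H)$ and $\pi_t(H)^2$ are acceptance probabilities of efficient tests on copies of $\xi_H$. On $I/N$ these tests accept with probabilities $\pi$ and $\pi^2$. Hence $\E(\pi_t(H)-\pi)^2$ is negligible, uniformly in $t$. The map $t\mapsto\pi_t(H)$ is $m$-Lipschitz. Summing over a grid of arbitrary inverse-polynomial spacing shows that $\E\sup_t|\pi_t(H)-\pi|$ is negligible. Thus $\E\,\acc(\rho_H)\approx\acc(I)$.
\end{proof}

\section{Statistical bounds and the converse}\label{sec:stat}

In this section $c$ is any unit vector, $J\le\poly(n)$, and $\gamma\le1/2$. Only Corollary~\ref{cor:learn} uses Assumption~\ref{ass:lpn}. Put
\[
b=\frac{\min\{\beta,1\}^2}{36J}.
\]

\begin{lemma}\label{lem:basic}
We have $\E\tr\rho_H^2\le e^{2\beta^2}/N$. Moreover, except with probability $O(J^34^{-n})$, some term $P_a\ne\pm I$ has $\tr(P_a\rho_H)^2\ge b$.
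\end{lemma}
\begin{proof}
Deleting the terms equal to $\pm I$ does not change $\rho_H$ and leaves a traceless $H'$. By Jensen's inequality $\cZ_{H'}\ge1$, so $\tr\rho_H^2\le\ntr e^{-2\beta H'}/N$. Lemma~\ref{lem:moments}(i) gives the first claim.

Except with the stated probability, no product of one, two or three distinct terms is proportional to $I$. Then $\ntr H=\ntr H^3=0$ and $\ntr H^2=1$. Let $\beta'=\min\{\beta,1\}$. The inequality $e^{-x}\ge1-x+x^2/2-x^3/6$ gives $\ntr e^{-\beta'H}\ge1+\beta'^2/2$. The function $t\mapsto\log\ntr e^{-tH}$ is convex and vanishes at $0$. Its derivative at $\beta$ therefore satisfies
\[
-\tr\big(H[e^{-\beta H}]\big)\ge\frac{\log(1+\beta'^2/2)}{\beta'}\ge\frac{\beta'}3 .
\]
Since $\|c\|_1\le\sqrt J$ and $\gamma\le1/2$, some term has $|\tr(P_a\rho_H)|\ge\beta'/(6\sqrt J)$.
\end{proof}

\subsection{Lower bound for single-copy measurements}

\begin{theorem}\label{thm:single}
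Any protocol that measures $m$ copies one at a time, with adaptively chosen POVMs, distinguishes $\rho_H$ from $I/N$ with advantage at most $5\,(m\,e^{2\beta^2}2^{-n})^{1/2}$.
\end{theorem}
\begin{proof}
Let $\epsilon=\E\tr\rho_H^2$. We may assume that $m\epsilon\le1$ and, by refining, that all POVM elements have rank one. An element proportional to $\proj{\psi}$ has likelihood ratio $1+Y$, where
\[
Y=N\langle\psi|\rho_H|\psi\rangle-1=\sum_{W\ne I}\tr(W\rho_H)\langle\psi|W|\psi\rangle
\]
and $W$ ranges over Pauli strings. By Clifford invariance, the numbers $\tr(W\rho_H)$ are orthogonal random variables with common second moment $(N\epsilon-1)/(N^2-1)$. Also $\sum_{W\ne I}\langle\psi|W|\psi\rangle^2=N-1$. So $\E_HY^2\le\epsilon$ for every $\psi$.

Run the protocol on $I/N$, independently of $H$, and let $Y_t$ be the value of $Y$ in round $t$. For fixed $H$ these are martingale differences. Hence $\E(\sum_tY_t)^2=\E\sum_tY_t^2\le m\epsilon$. The advantage is at most $\E\big(1-\prod_t(1+Y_t)\big)_+$. If $\sum_tY_t^2\le1/4$, the product is at least $\exp(\sum_tY_t-\sum_tY_t^2)$. So in all cases
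\[
\Big(1-\prod_t(1+Y_t)\Big)_+\le\Big|\sum_tY_t\Big|+4\sum_tY_t^2 .
\]
The advantage is thus at most $\sqrt{m\epsilon}+4m\epsilon\le5\sqrt{m\epsilon}$. Now apply Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Upper bound for two-copy measurements}

A Bell measurement on $\rho\otimes\rho$ measures all the operators $W_v\otimes W_v$, $v\in\F_2^{2n}$, at once. Its outcome can be labelled by $y\in\F_2^{2n}$ so that $W_v\otimes W_v$ has eigenvalue $\pm(-1)^{v\cdot y}$, with a sign depending only on $v$. The law $\mu$ of $y$ therefore has Fourier coefficients
\[
\hat\mu(v):=\E(-1)^{v\cdot y}=\pm\tr(W_v\rho)^2 .
\]
For $\rho=I/N$ it is uniform.

\begin{theorem}\label{thm:bell}
With unlimited post-processing, $O(n/b^2)$ Bell measurements distinguish $\rho_H$ from $I/N$ with advantage $1-o(1)$.
\end{theorem}
\begin{proof}
By Hoeffding's inequality and a union bound, this many samples estimate all $4^n$ coefficients $\hat\mu(v)$ to within $b/3$. Accept if some $v\ne0$ has an estimate of magnitude above $b/2$. Correctness follows from Lemma~\ref{lem:basic}.
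\end{proof}

\begin{corollary}[Structure learning]\label{cor:learn}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $\beta\ge1/\poly(n)$. Given polynomially many copies of $\rho_H$, no polynomial-size circuit outputs, with non-negligible probability, a list of Pauli strings that contains every term of $H$ up to sign.
\end{corollary}
\begin{proof}
Measure each non-identity string in the list on $O(n/b)$ fresh copies. Accept if some empirical mean exceeds $\sqrt b/2$ in magnitude. On $I/N$ this happens with negligible probability. On $\rho_H$, by Lemma~\ref{lem:basic}, it happens whenever the list is correct, up to negligible probability. This would contradict Theorem~\ref{thm:main}.
\end{proof}

\subsection{Hardness of LPN is necessary}

\begin{theorem}\label{thm:converse}
Let $\beta>0$ be constant. Suppose a polynomial-size circuit $T$ distinguishes $m$ LPN samples, in dimension $2n-1$ at noise rate $(1-b)/2$, from uniform ones with advantage $\varepsilon\ge1/\poly(n)$. Then a polynomial-size circuit that makes only Bell measurements on the copies distinguishes $\rho_H$ from $I/N$ with advantage $1-o(1)$.
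\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic} and Markov's inequality, with probability $1-o(1)$ there is $v_*\ne0$ with $|\hat\mu(v_*)|\ge b$, and
\[
\sum_v\hat\mu(v)^2\le N\tr\rho_H^2\le M:=ne^{2\beta^2}.
\]
Let $r$ be the least integer with $2^r\ge32Mm^2/\varepsilon^2$. Draw $g_1,\dots,g_r\in\F_2^{2n}$ uniformly, and add a fresh random linear combination of them to each Bell sample. This keeps $\hat\mu(v)$ if $v$ is orthogonal to all $g_i$, and sets it to zero otherwise.

The vector $v_*$ survives with probability $2^{-r}$. Given this, each $v\notin\{0,v_*\}$ survives with probability $2^{-r}$. So with probability at least $2^{-r-1}$, the vector $v_*$ survives and the other nontrivial surviving coefficients have squared sum at most $2M2^{-r}$. Call such a tuple $g$ \emph{good}. For good $g$, Cauchy--Schwarz shows that each sample is within total variation distance $\varepsilon/(8m)$ of the law $4^{-n}(1+\hat\mu(v_*)(-1)^{v_*\cdot y})$.

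Under that law, take any coordinate $i$ where $v_*$ equals $1$, and read $y_i$ as the label of the other coordinates. This is an LPN sample with noise rate $(1-\hat\mu(v_*))/2$. Flip the label with probability $\zeta$. For some multiple $\zeta\in[0,1]$ of $\varepsilon/(8m)$, the resulting noise rate is within $\varepsilon/(8m)$ of $(1-b)/2$. Finally, for each run of $T$, add one fresh random parity to all $m$ labels, which makes the secret uniform. With the right $(g,i,\zeta)$, the acceptance probability of $T$ then differs by at least $3\varepsilon/4$ from its value on uniform samples. On $I/N$, every choice of $(g,i,\zeta)$ produces uniform samples.

Try $n2^r$ random tuples $g$, each with all $i$ and $\zeta$. Estimate each acceptance probability to within $\varepsilon/8$. Accept if some estimate is more than $\varepsilon/2$ from the uniform value.
\end{proof}

\begin{remark}\label{rem:cold}
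Theorem~\ref{thm:main}(a) cannot be extended to $\beta=\log n$. For $J=1$ and $\gamma=0$ the state is $(I\mp\tanh(\beta)P_1)/N$. Each Bell sample then lies in a fixed affine hyperplane, except with probability at most $2e^{-2\beta}=2/n^2$. So $4n$ samples lie in a common affine hyperplane with probability $1-O(1/n)$. For $I/N$ this has probability at most $2\cdot4^{-n}$, and Gaussian elimination tells the two cases apart.
\end{remark}

\appendix
\section{Deferred proofs of the spectral estimates}\label{app}

\subsection{Proof of Lemma~\ref{lem:moments}}

Write $P_a=r_aP'_a\otimes P''_a$, and expand powers of $G$ as sums over words in the alphabet $S$. Averaging over the signs removes every word in which some letter occurs an odd number of times. In particular the odd moments vanish.

A remaining word $a_1\cdots a_{2p}$ has weight $\prod_ic_{a_i}\ge0$, and its product of Paulis is $\pm I$. Every such word is constant on the pairs of at least one pairing of $[2p]$. So the total weight is at most $(2p-1)!!\,\sigma^{2p}$. This proves the moment bound in (i). Summing the exponential series and applying Chernoff's bound give the rest of (i).

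For (ii), call a pair of letters $a<a'$ \emph{odd} if the number of pairs of positions at which $a'$ precedes $a$ is odd. Sorting the word shows that its normalized trace is the product, over odd pairs, of the commutation signs of $P_a$ and $P_{a'}$. A word with no odd pair thus has trace $1$.

Suppose instead that $a$ belongs to an odd pair. Averaging over $P''_a$ gives zero, unless the product of the $P''_{a'}$ over its odd partners $a'$ is proportional to $I$. That event has probability $4^{-\lceil n/2\rceil}\le2^{-n}$. So words with an odd pair contribute at most $(2p)^p2^{-n}=o(1)$ in absolute value.

Two letters that each occur exactly twice form an odd pair exactly when they cross, as in $a\,a'a\,a'$. To describe a word with no odd pair, we therefore choose:
\begin{itemize}[itemsep=0pt]
\item the $j$ positions holding letters that occur at least four times, in at most $(2p)^j$ ways;
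\item the partition of these positions by letter, in at most $(2p)^j$ ways;
\item a non-crossing pairing of the other positions, in at most $4^p$ ways.
\end{itemize}
A block of size $d\ge4$ has $\sum_ac_a^d\le\|c\|_\infty^{d/2}$, and a block of size $2$ has $\sum_ac_a^2\le1$. So these words have total weight at most
\[
4^p\sum_{j\ge0}\big(4p^2\|c\|_\infty^{1/2}\big)^j\le4^p\sum_{j\ge0}\big(4n^{-1/36}\big)^j\le2\cdot4^p .
\]
This proves the upper bound.

For the lower bound, keep only the words given by a non-crossing pairing with $p$ distinct letters. They have no odd pair. There are $\frac{(2p)!}{p!(p+1)!}$ such pairings. When $S=[J]$, each has weight at least $1-\binom p2\sum_ac_a^4\ge1-p^2/n$. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

The odd moments of $H$ vanish in expectation and the even ones are nonnegative, so $\E\cZ_H\ge1$. For $\beta\ge1$, take $p=\lfloor\beta\rfloor$ in Lemma~\ref{lem:moments}(ii). Stirling's formula gives
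\[
\E\cZ_H\ge\frac{\beta^{2p}}{2\,p!\,(p+1)!}=\Omega\Big(\frac{e^{2\beta}}{(1+\beta)^2}\Big).
\]

It remains to show concentration. Let $F=\log\cZ_H$. For a fixed $a$, put
\[
H'=H-c_aP_a,\qquad F_a=\log\cZ_{H'},\qquad h=\beta c_a,\qquad\vartheta=\tr\big(P_a[e^{-\beta H'}]\big).
\]
Then $|F-F_a|\le|h|\le\beta/\sqrt n\le1$. The Peierls--Bogoliubov and Golden--Thompson inequalities give
\[
-h\vartheta\le F-F_a\le\log(\cosh h-\vartheta\sinh h)\le h^2+2|h\vartheta| .
\]
For every state $\xi$ we have $\E_{P_a}\tr(P_a\xi)^2=2^{-n}\tr\xi^2\le2^{-n}$. Hence
\[
\E_{P_a}(F-F_a)^2\le v_a:=2h^4+8h^22^{-n},\qquad\sum_av_a\le2\beta^4/n+8\beta^22^{-n}\le n^{-1/2}.
\]
Apply Lemma~\ref{lem:conc} with $L=\beta/\sqrt n$. The choice $t=1$ gives $\E F\ge\log\E\cZ_H-1$. The choice $t=-n^{1/4}$ gives $\Pr[F\le\E F-1]\le e^{1-n^{1/4}}$. So $\cZ_H\ge e^{-2}\,\E\cZ_H$ except with negligible probability. \qed

\end{document}
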